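# Counting the Cellular Automata Whose Fixed Points Local Algorithms Can Find on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a binary outer-totalistic rule *easy* if local algorithms can satisfy it at all but an arbitrarily small fraction of the nodes of a large random $d$-regular graph, and *hard* otherwise. We prove a necessary condition for easiness that holds for every rule and every $d\ge3$. If the minority state has density $p>0$, the admissible neighbor counts of the majority state must contain a single interval of binomial mass $e^{-O(h(p))}$, where $h$ is the binary entropy. Together with two matching algorithms, this gives three sharp statements as $d\to\infty$. An easy rule without homogeneous solution needs $(e+o(1))\ln d$ consecutive admissible counts. The easy rules form a fraction $d^{-e\ln2+o(1)}$ of the rules without homogeneous solution. The least number of restricted counts that makes a rule hard is $\Theta(\sqrt d)$. For odd $d$, such a hard rule can have a solution on every $d$-regular graph and replica symmetric entropy $\ln2-O(d^{-1/2})$.

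## Introduction

A fixed point of an outer-totalistic cellular automaton solves a constraint satisfaction problem in which each node checks its own state against its number of occupied neighbors. Koller, Behrens and Zdeborová [1] proposed to study all these problems at once. They classified the rules on random 3-regular graphs with the cavity method, and tested belief propagation (BP) reinforcement in degrees 3 and 4. Hardness appeared to be the exception. Of the 16 cubic rules classified as satisfiable without a homogeneous solution, 14 were solved on every instance.

We ask how far this picture extends with the degree. We work with local algorithms, a class that contains BP reinforcement with any fixed number of parallel iterations. At large degree the picture is reversed, and the obstruction can be read from the code of the rule. A counting argument requires the *set* of admissible counts to carry enough binomial mass. We show that a local algorithm requires the same of a *single interval* inside this set. Isolated forbidden counts can therefore stop all local algorithms at almost no cost in replica symmetric entropy.

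Section 1 fixes the notation and discusses earlier work. Section 2 shows that the neighbor counts produced by a local algorithm have a smooth distribution. Section 3 derives the interval condition (Theorem 1) and states a converse (Theorem 2). Section 4 counts the easy rules and gives the extremal examples (Theorem 3). The appendices contain two auxiliary estimates and the algorithms.

## 1 Background and Notation

**Rules.** Let $d\ge3$. A rule is a pair of sets $A_0,A_1\subseteq\{0,\dots,d\}$. A node in state $a$ with $k$ occupied neighbors is satisfied if $k\in A_a$, and we then call $(a,k)$ *admissible*. In the code of [1], position $k$ carries `+`, `0`, `1` or `-` according as $k$ lies in both sets, only in $A_0$, only in $A_1$, or in neither.

A rule has no homogeneous solution exactly when $0\notin A_0$ and $d\notin A_1$. There are $4^d$ such rules. Exchanging the two states gives the *mirror* rule $(d-A_1,d-A_0)$.

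An *interval* is a set of consecutive integers. We write $B_p$ for the binomial law with parameters $(d,p)$, $h$ for the binary entropy and $D$ for relative entropy. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Local algorithms.** Each node receives an independent random label. A local algorithm of radius $r$ computes the state $s_v$ as a measurable, isomorphism-invariant function of the labeled ball of radius $r$ around $v$.

Run the algorithm on the $d$-regular tree with root $o$, and put $K=\sum_{v\sim o}s_v$. On a random $d$-regular graph with $N\to\infty$ nodes, the empirical law of (state, count) converges in probability to the law of $(s_o,K)$.

A law $\mu$ is *attainable* if it is a limit of such laws, with $d$ fixed and the radius unrestricted. Its *density* is $p=\mu(s_o=1)$, and its mean count is $dp$. We write $\mu_a(E)=\mu(s_o=a,\,K\in E)$.

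A rule is *easy at density $p$* if some attainable law of density $p$ is supported on admissible pairs. It is *easy* if this holds for some $p$, and *hard* otherwise. By compactness, on a hard rule all local algorithms violate a fraction of the constraints that is bounded below independently of the radius.

**Entropy.** The *star* consists of the root and its $d$ neighbors. We use the following inequality of Backhausz and Szegedy [2], which is rooted in Bowen's $f$-invariant [3]. For every local algorithm with a finite output alphabet, the outputs on the tree satisfy

$$H(\text{star})\ge\tfrac d2\,H(\text{edge}).\tag{1}$$

We write $\phi_{\rm RS}$ for the maximum of $H(\text{star})-\frac d2H(\text{edge})$ over laws of admissible stars that are symmetric in the leaves and have a symmetric edge marginal. This is the variational form of the annealed, or replica symmetric, entropy of [1].

**Relation to earlier work.** In the locked occupation problems of Zdeborová and Mézard [4], no two admissible counts are consecutive. Theorem 3 shows that, for outer-totalistic rules without homogeneous solution, local hardness persists up to interval length $(e-o(1))\ln d$ and no further. Threshold rules were studied in [5]. Distributed algorithms for related constraints on edge variables were classified in [6].

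Lower bounds from partially resampled copies of an algorithm are due to Gamarnik and Sudan [7] and Rahman and Virág [8]. The use of all correlation scales follows the branching overlap gap of Huang and Sellke [9].

The closest results concern dense perceptrons. Huang, Sellke and Sun [10] characterize the limiting field distributions that Lipschitz algorithms can produce. Benedetti et al. [11] find overlap gaps for rapidly oscillating constraints. Gong et al. [12] show that stable algorithms cannot reliably find isolated solutions. In our setting, a forbidden count near $d/2$ has width of order $d^{-1/2}$ in units of the standard deviation, so it is invisible in a limiting field distribution. We therefore need an estimate that holds down to a single lattice step. It takes the form of a pseudo-gap, in the sense of the theory of marginal stability [13].

The algorithm of Appendix C adapts the multiscale majority method of Kim and Roche [14]; see also [15]. Discrepancy $O(\sqrt d)$ for random regular set systems is known from non-local algorithms [16]. Remaining errors are removed by Moser–Tardos resampling [17], scheduled with local priorities as in [18].

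## 2 Smoothness of the Neighbor Counts

**Revealing part of the labels.** Fix a local algorithm of density $p$. Reveal each label independently with probability $\rho$, and let $Y$ be the revealed information. Set

$$m_v=\mathbb P(s_v=1\mid Y),\qquad \delta=2\,\mathbb E[m_o(1-m_o)].$$

Since the radius is finite, $\delta$ is a polynomial in $\rho$. It equals $2p(1-p)$ at $\rho=0$ and $0$ at $\rho=1$, so it takes every value in between.

Let $\mu$ be the law of $(s_o,K)$. Let $\nu$ be the law this pair would have if, given $Y$, the states were independent with means $m_v$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *We have $D(\mu\|\nu)\le2h(\delta)$. Moreover, every attainable law $\mu$ of density $p$ satisfies*

$$D\big(\mu\,\|\,\mathrm{Bernoulli}(p)\otimes B_p\big)\le2h(p).\tag{2}$$

**Lemma 2.** *Let $S$ be a sum of independent Bernoulli variables, with total variance $\sigma^2$. For all integers $w\ge1$ and $|j|\le w$, and all $E\subseteq\mathbb Z$,*

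$$\mathbb P(S\in E+j)\le e\,\mathbb P(S\in E)+2e^{-\sigma^2/(35w^2)}.$$

Relative entropy dominates the squared Hellinger distance, so $(\sqrt{\mu(E)}-\sqrt{\nu(E)})^2\le D(\mu\|\nu)$ for any two laws and any event $E$. Hence

$$\mu(E)\le2\nu(E)+2D(\mu\|\nu),\qquad \nu(E)\le2\mu(E)+2D(\mu\|\nu).\tag{3}$$

**A shift inequality.** These estimates transfer the smoothness of independent sums to the output of any local algorithm.

**Proposition 1.** *Let $\mu$ be attainable with density $p\le1/2$, and let $0<\delta\le p$. For $a\in\{0,1\}$, integers $w\ge1$ and $|j|\le w$, and $E\subseteq\mathbb Z$,*

$$\mu_a(E+j)\le11\,\mu_a(E)+42\,h(\delta)+12\,e^{-\delta d/(280w^2)}.$$

*Proof.* It suffices to treat a single algorithm and any $0<\delta\le2p(1-p)$. The statement for $\delta<p$ then follows by taking limits, and for $\delta=p$ by continuity. Choose $\rho$ to realize $\delta$.

We first show that $V=\sum_{v\sim o}2m_v(1-m_v)$ is rarely small. Using fresh randomness, mark each node $v$ with probability $2m_v(1-m_v)$. This is a local algorithm of density $\delta$. Let $K'$ be the number of marked neighbors of the root. By (2), (3) and Chernoff's bound,

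$$\mathbb P(K'\le\delta d/2)\le2e^{-\delta d/8}+4h(\delta).$$

Since $\mathbb E[K'\mid Y]=V$, Markov's inequality gives $\mathbb P(K'\le\delta d/2\mid Y)\ge1/2$ whenever $V\le\delta d/4$. Therefore

$$\mathbb P(V\le\delta d/4)\le4e^{-\delta d/8}+8h(\delta).$$

In the construction of $\nu$, given $Y$, the count is independent of the root state and has variance $V/2$. Applying Lemma 2 on the event $V>\delta d/4$ gives

$$\nu_a(E+j)\le e\,\nu_a(E)+6e^{-\delta d/(280w^2)}+8h(\delta).$$

Lemma 1 and (3) give $\mu_a(E+j)\le2\nu_a(E+j)+4h(\delta)$ and $\nu_a(E)\le2\mu_a(E)+4h(\delta)$. We conclude using $4e<11$ and $8e+20<42$. ∎

**The pseudo-gap.** Iterating over scales shows that a hole of width one forces a wide depleted region around it. Put $g(x)=x\ln^2(1/x)$.

**Proposition 2.** *There are absolute constants $c_2,C_2>0$ with the following property. Let $\mu$ be attainable with density $p\in(0,1/2]$, and suppose that $\mu_a(F)=0$. For every integer $w\ge1$ with $w^2\le c_2\,dp/\ln(1/p)$,*

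$$M(w):=\mu_a\{k:\operatorname{dist}(k,F)<w\}\le C_2\,g(w^2/d).$$

*Proof.* Put $x=w^2/d$ and $\delta=280\,x\ln(1/x)$. For $c_2$ small enough, $x\le e^{-2}$ and $\delta\le p$. Since $h(\delta)\le\delta\ln(e/\delta)\le280\,g(x)$, the two error terms of Proposition 1 sum to at most $C_0\,g(x)$, with $C_0$ absolute.

Fix an integer $b\ge2$ with $88(1+2\ln b)^2\le b/2$, and set $C_2=4bC_0$. We use induction on $w$, starting from $M(1)=0$.

For $w\ge2$, let $w'=\lceil w/b\rceil<w$. Every integer of absolute value below $w$ can be written as $iw'+z$ with $|z|<w'$ and $|iw'|<w$. So the set defining $M(w)$ is covered by at most $2b$ translates of the set defining $M(w')$, each shifted by less than $w$. Proposition 1 gives

$$M(w)\le22b\,M(w')+2bC_0\,g(x).$$

If $w'=1$, the first term vanishes. Otherwise $w'\le2w/b$. As $g$ increases on $(0,e^{-2}]$, the induction hypothesis yields

$$22b\,M(w')\le22b\,C_2\cdot4b^{-2}(1+2\ln b)^2g(x)\le\tfrac12C_2\,g(x).$$

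In both cases $M(w)\le C_2\,g(x)$. ∎

## 3 Intervals and Computational Hardness

**The lower bound.** For a law of density $p\le1/2$ supported on admissible pairs, the first-moment inequality (2) already gives $B_p(A_0)\ge e^{-4h(p)}$. The main result replaces $A_0$ by one of its intervals.

**Theorem 1.** *There is an absolute constant $C_1$ such that the following holds for every $d\ge3$. If a rule is easy at density $p\in(0,1/2]$, then $A_0$ contains an interval $I$ with*

$$B_p(I)\ge e^{-C_1h(p)}.$$

Densities above $1/2$ are covered by passing to the mirror rule.

*Proof.* Let $\mu$ be an attainable law of density $p$ supported on admissible pairs. Let $F=\{0,\dots,d\}\setminus A_0$, which we may assume is nonempty. Then $\mu_0(F)=0$. Write $\lambda=dp$ and $L=\ln(1/p)$, and let $p_0$ be a sufficiently small absolute constant.

*Case $p\le p_0$.* Take $w=\max\{1,\lfloor\sqrt{c_2\lambda/L}\rfloor\}$. We have $M(w)\le CpL$, trivially if $w=1$ and by Proposition 2 otherwise. By (2) and (3),

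$$B_p\{k:\operatorname{dist}(k,F)<w\}\le CpL.\tag{4}$$

We claim that, for an absolute constant $C'$, every $k\in F$ satisfies

$$t:=\min\{B_p([0,k]),\,B_p([k,d])\}\le C'pL.\tag{5}$$

Suppose that $t=\bar B(k):=B_p([k,\infty))$. The argument for the lower tail is the reflected one. We may assume $t>p$.

By Bernstein's inequality, each tail at distance $R=C(\sqrt{\lambda L}+L)$ from $\lambda$ has mass at most $p$. Thus $k\le\lambda+R$, and $k_0=\lfloor\lambda-R\rfloor$ satisfies $\bar B(k_0)\ge1-p$.

By (4), $B_p(k)\le CpL$, so $t\le0.6$. Hence $k_0<k$ and $\bar B(k_0)\ge\sqrt t$. The choice of $w$ also gives $k-k_0\le2R+1\le CwL$. The binomial tail $\bar B$ is log-concave on $\mathbb Z$, so

$$\frac{\bar B(k+w)}{\bar B(k)}\le\left(\frac{\bar B(k)}{\bar B(k_0)}\right)^{w/(k-k_0)}\le t^{c/L}.$$

Since $\ln(1/t)\le L$, it follows that $B_p([k,k+w))\ge c\,t\ln(1/t)/L$. Comparing with (4), we obtain $t\ln(1/t)\le CpL^2$. This first gives $t\le CpL^2\le\sqrt p$. Then $\ln(1/t)\ge L/2$, and (5) follows.

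Let $I$ be the set of counts whose two tails both exceed $C'pL$. It is an interval, and it lies in $A_0$ by (5). Its mass is at least $1-2C'pL\ge e^{-4C'h(p)}$.

*Case $p>p_0$.* It suffices to find an interval whose mass is bounded below by an absolute constant. If $d$ is bounded by an absolute constant, any point of $A_0$ will do, since it has mass at least $p_0^d$.

Otherwise take $w=\lfloor c\sqrt d\rfloor$, with $c$ so small that Proposition 2 applies and gives $M(w)\le1/8$. Hoeffding's inequality gives $B_p(|k-\lambda|>4\sqrt d)\le2e^{-32}$. The general inequality $\mu(E)\ln(1/\nu(E))\le D(\mu\|\nu)+\ln2$, together with (2), then gives $\mu(|K-\lambda|>4\sqrt d)\le1/8$.

Since $\mu(s_o=0)\ge1/2$, some $k$ with $|k-\lambda|\le4\sqrt d$ has distance at least $w$ from $F$. For large $d$, the interval $(k-w,k+w)$ lies in $A_0$. By the Berry–Esseen theorem, its mass is bounded below uniformly in $p\in[p_0,1/2]$. ∎

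**A converse.** Suppose that $dp\ge\ln^{10}d$, that $d$ is large and that $p$ is small in terms of $\varepsilon$. The Gaussian approximation of binomial tails shows that the interval of Theorem 1 must then contain every $k$ with

$$|k-dp|\le\sqrt{(2-\varepsilon)\,dp\ln(1/p)}.$$

The next theorem, proved in Appendix C, shows that the constant $2$ is optimal.

**Theorem 2.** *For every $\varepsilon>0$ there are constants $C_\varepsilon,d_\varepsilon$ such that the following holds whenever $d\ge d_\varepsilon$ and $d^{-1}\ln^{10}d\le p\le1/2$. A rule is easy if it carries the symbol `+` at every $k$ with*

$$|k-dp|\le\sqrt{(2+\varepsilon)\,dp\,\big(\ln(1/p)+C_\varepsilon\big)}.$$

For rules written with `+` and `-` only, which are the analogues of occupation problems in [1], we have $A_0=A_1$. In this range of $p$, the necessary and the sufficient interval lengths then agree up to a factor $1+o(1)$ as $p\to0$, and up to a constant factor for fixed $p$.

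## 4 Classification of the Rules at Large Degree

**A very constrained easy rule.** The shortest usable interval occurs at density about $(\ln d)/d$, below the range of Theorem 2. Appendix D proves the following.

**Proposition 3.** *For every $\varepsilon>0$ and all large $d$, the rule*

$$A_0=\{k:1\le k\le(e+\varepsilon)\ln d\},\qquad A_1=\{k:0\le k\le\varepsilon\ln d\}$$

*is easy.*

**Counting the easy rules.** As observed in [1], rules are ordered by adding constraints to the rule made only of `+`. We locate the most constrained easy rules and the least constrained hard rules in this hierarchy.

**Theorem 3.** *The following hold as $d\to\infty$.*

*(a) In every easy rule without homogeneous solution, $A_0$ or $A_1$ contains an interval of length at least $(e-o(1))\ln d$. Some easy rule without homogeneous solution has only $(e+o(1))\ln d$ admissible pairs in total.*

*(b) Among the $4^d$ rules without homogeneous solution, the fraction of easy rules is $d^{-e\ln2+o(1)}$.*

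*(c) The least number of symbols other than `+` in a hard rule is $\Theta(\sqrt d)$. For odd $d$, this order is attained by a hard rule that has a solution on every $d$-regular graph and satisfies $\phi_{\rm RS}\ge\ln2-O(d^{-1/2})$.*

*Proof of (a).* The second statement follows from Proposition 3. For the first, the density $p$ is neither $0$ nor $1$, because there is no homogeneous solution. Passing to the mirror rule if needed, assume $p\le1/2$. Put $\lambda=dp$, and let $I$ be given by Theorem 1.

If $\lambda\ge\ln^3d$, we use $B_p(I)\ge2^{-C_1}$ and $\max_kB_p(k)\le C/\sqrt\lambda$. These give $|I|\ge c\ln^{3/2}d$.

If $\lambda<\ln^3d$, then $1-B_p(I)\le C_1h(p)\le d^{-1+o(1)}$. For $k\le2\ln^3d$, Stirling's formula gives

$$B_p(k)=e^{-\psi(k,\lambda)+O(\ln\ln d)},\qquad\psi(k,\lambda)=k\ln(k/\lambda)-k+\lambda.$$

Fix $\varepsilon\in(0,1/2)$ and put $\ell=(1-\varepsilon)\ln d$. For large $d$, the interval $I$ contains every such $k$ with $\psi(k,\lambda)\le\ell$. Since $0\notin I$, we get $\lambda>\ell$.

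We have $\psi(0,\ell)=\psi(e\ell,\ell)=\ell$. For $y\in[0,e\ell]$, the log-sum inequality and convexity therefore give

$$\psi(y+\lambda-\ell,\lambda)\le\psi(y,\ell)\le\ell.$$

Hence $I$ contains $\lfloor e\ell\rfloor$ consecutive integers, all below $2\ln^3d$.

*Proof of (b).* In a uniformly random rule without homogeneous solution, each pair other than $(0,0)$ and $(1,d)$ is admissible independently with probability $1/2$. A union bound over the two cases above, and over the two states, bounds the probability of being easy by

$$2(d+1)\,2^{-c\ln^{3/2}d}+C\ln^3d\cdot2^{-e\ell}=d^{-(1-\varepsilon)e\ln2+o(1)}.$$

Conversely, any rule that admits all the pairs of Proposition 3 is easy. This happens with probability at least $\frac12d^{-(e+2\varepsilon)\ln2}$.

*Proof of (c).* A rule with at most $c\sqrt d$ symbols other than `+` has at least $\sqrt d/(5c)$ consecutive symbols `+` within $[d/4,d/2]$. For small $c$ it is easy by Theorem 2.

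For the example, fix a small $\beta>0$ and set

$$F=\{2\lfloor\beta^2j^2\rfloor:j\ge0\},\qquad A_0=\{0,\dots,d\}\setminus F,\qquad A_1=d-A_0.$$

This rule is its own mirror, has no homogeneous solution, and has $O(\sqrt d)$ symbols other than `+`. An interval of $A_0$ starting at $k$ has length at most $3\beta\sqrt k+8$.

Suppose the rule is easy, and take $p$, $\lambda$ and $I$ as in (a). That proof gives $\lambda\ge\frac12\ln d$. By Markov's inequality, $I$ starts at or below $2^{C_1}\lambda$. Thus

$$2^{-C_1}\le B_p(I)\le C\big(\beta+\lambda^{-1/2}\big).$$

This is false for small $\beta$ and large $d$, so the rule is hard.

For odd $d$, every pair $(a,k)$ with $a+k$ odd is admissible. By Sutner's theorem [19], every finite graph has a set of nodes that meets each closed neighborhood an odd number of times. Occupying this set gives a solution.

It remains to bound the entropy. Consider any rule with $B_{1/2}(A_a)\ge1/2$ for both $a$. Given the root state $a$, choose the neighbors uniformly among the vectors whose sum lies in $A_a$. Each neighbor is then occupied with some probability $q_a$, and $|q_a-1/2|\le d^{-1/2}$.

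Occupy the root with the probability $p$ that solves $p=(1-p)q_0+pq_1$. This makes the edge marginal symmetric, and $h(p)=\ln2-O(1/d)$. The star has entropy $h(p)+d\ln2+\mathbb E\ln B_{1/2}(A_{s_o})$. Since $H(\text{edge})\le2\ln2$,

$$\phi_{\rm RS}\ge\ln2+\min_a\ln B_{1/2}(A_a)-O(1/d).\tag{6}$$

The points of $F$ in $[d/4,d]$ are spaced at distance of order $\sqrt d$. Hence $B_{1/2}(F)=O(d^{-1/2})$, and (6) completes the proof. ∎

**Comparison with the entropy.** Negative entropy does not account for part (b). For a random rule, the two masses $B_{1/2}(A_a)$ are independent and asymptotically Gaussian around $1/2$, with fluctuations of order $d^{-1/4}$. By (6), a fraction at least $1/4-o(1)$ of the rules in (b) has $\phi_{\rm RS}>0$.

## Conclusion

At large degree, the reach of local algorithms is limited by the intervals in the code of the rule.

- Among the rules without homogeneous solution, the easy ones are polynomially rare, with exponent $e\ln2\approx1.884$.
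- Such a rule is hard if all its intervals are shorter than $(e-\varepsilon)\ln d$, and the constant $e$ is optimal.
- Hard rules exist with replica symmetric entropy arbitrarily close to $\ln2$.

The constants are too large to decide the small-degree rules of [1], such as `1+-0`. We have not determined whether a typical hard rule is satisfiable. The lower bound also cannot extend to all polynomial-time algorithms, because Gaussian elimination solves the example in Theorem 3(c) for odd $d$, as it does rule `1010` in [1]. A natural next question is whether the interval condition holds for all algorithms that are robust to noise.

## A Derivation of the Auxiliary Estimates

**Proof of Lemma 1.** Run $n$ copies of the algorithm that share the revealed labels and use independent labels elsewhere. Together they form a local algorithm with alphabet $\{0,1\}^n$, so (1) applies.

If finite-valued variables $X^1,X^2,\dots$ are i.i.d. given $Y$, then $H(X^1,\dots,X^n)/n\to H(X^1\mid Y)$, because their empirical law converges to the conditional law. Dividing (1) by $n$ and passing to the limit gives

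$$H(\text{star}\mid Y)\ge\tfrac d2H(\text{edge}\mid Y).$$

Put $\eta=H(s_o\mid Y)$ and write $H(\text{edge}\mid Y)=2\eta-J$. Conditioning each leaf on the root bounds the star entropy from above, so

$$d\eta-\tfrac d2J\le H(\text{star}\mid Y)\le\eta+d(\eta-J).$$

Hence $\frac d2J\le\eta$, and therefore

$$(d+1)\eta-H(\text{star}\mid Y)\le2\eta.$$

The left side is the expected relative entropy of the conditional law of the star with respect to the product of its marginals. By data processing, $D(\mu\|\nu)\le2\eta$.

Since $\min(m,1-m)\le2m(1-m)\le1/2$, Jensen's inequality gives $\eta=\mathbb E\,h(m_o)\le h(\delta)$. For $\rho=0$ we have $\eta=h(p)$, which proves (2) for a single algorithm. Lower semicontinuity extends (2) to attainable laws. ∎

**Proof of Lemma 2.** We may assume $\sigma^2\ge12w^2$, since otherwise the bound exceeds 1. Let $q(k)=\mathbb P(S=k)$. The law of a sum of independent Bernoulli variables is log-concave, and its modes are within 1 of its mean [20].

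The tilted law proportional to $q(k)e^{\theta k}$ is again the law of such a sum. Its variance, which is the derivative of its mean in $\theta$, is at least $e^{-|\theta|}\sigma^2$. The tilts $\theta=\pm1/w$ therefore move the mean by at least $\sigma^2/(2w)$.

It follows that, on the range $|k-\mathbb ES|\le\sigma^2/(2w)-1$, the sequence $q(k)e^{k/w}$ is nondecreasing and $q(k)e^{-k/w}$ is nonincreasing. If $|k-\mathbb ES|\le\sigma^2/(4w)$, then both $k$ and $k-j$ lie in this range, so $q(k)\le e\,q(k-j)$. By Bernstein's inequality, the remaining values of $k$ have total mass at most $2e^{-\sigma^2/(35w^2)}$. ∎

## B Removing Rare Errors

**Lemma 3.** *If a local algorithm of radius $r$ violates a rule at the root with probability at most $d^{-2r-4}$, then the rule is easy.*

*Proof.* We use the following form of the Moser–Tardos theorem [17]. Suppose that $N$ events are determined by independent variables, that each shares variables with at most $\Delta$ others, and that each has probability at most $1/(e(\Delta+1))$. Repeatedly resample the variables of an arbitrarily chosen event that currently occurs. Then the expected total number of resamplings is at most $N/\Delta$.

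Apply this to the violations on a finite $d$-regular graph of large girth, with $\Delta+1=d^{2r+3}$. Organize the resamplings in rounds. In each round, every violated node draws a fresh random priority. It resamples its ball of radius $r+1$ if it beats all other violated nodes within distance $2r+2$. The chosen balls are disjoint, so this is a valid execution.

Each violated node is chosen with probability at least $1/(\Delta+1)$. The expected numbers of violated nodes, summed over all rounds, are therefore at most $2N$.

Any fixed number of rounds is a local algorithm, and for large enough girth its error probability equals that on the tree. The error probabilities on the tree thus sum to at most 2, and so they tend to zero. ∎

## C Proof of Theorem 2

**Parameters.** Put $\lambda=dp$ and fix a small $\alpha\in(0,1/20)$. For $j\ge1$ let $\lambda_j=\alpha\,0.9^j\lambda$. Let $T=O(\ln d)$ be the last index with $\lambda_T\ge\ln^5d$. Set $\sigma_0^2=\lambda$ and $\sigma_j^2=3\lambda_j$ for $j\ge1$, and define

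$$r_j^2=2(1+\alpha)\,\sigma_j^2\ln\frac{10^9\,\sigma_j^2\,d}{\lambda_{j+1}^2},\qquad R_j=r_0+\dots+r_j.$$

With $\Lambda=\ln(1/p)+\ln(10^{10}/\alpha^2)$, we have $r_0^2\le2(1+\alpha)\lambda\Lambda$, and $r_j^2\le7\lambda_j(\Lambda+j)$ for $j\ge1$. Hence

$$R_T\le(\sqrt2+C\sqrt\alpha)\sqrt{\lambda\Lambda}.\tag{7}$$

**The algorithm.** Each node independently joins class $j\in\{1,\dots,T\}$ with probability $\lambda_j/\lambda$, and class 0 otherwise. The nodes of class $j$ choose their states in round $j$. In round 0 they are occupied independently with probability $p$.

The deviation and the excess of a node $v$ after round $j$ are

$$W_j(v)=\sum_{u\sim v,\ \mathrm{class}(u)\le j}(s_u-p),\qquad X_j(v)=(|W_j(v)|-R_j)_+.$$

In round $j\ge1$, each node $v$ sends its neighbors the message

$$y_j(v)=-\operatorname{sgn}(W_{j-1}(v))\,\min\Big\{\frac{X_{j-1}(v)}{2\lambda_j},\frac14\Big\}.$$

A node $u$ of class $j$ is then occupied with probability

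$$p\Big(1+\chi\Big(\sum_{v\sim u}y_j(v)-z_j\Big)\Big).$$

Here $\chi$ truncates to $[-1,1]$, and the constant $z_j$ is chosen below. The radius is at most $2T$.

**Independence.** Deviations depend only on the classes and states of neighbors, and each state depends only on its own label and on earlier deviations of neighbors. If $u$ has class $j$, its state enters no deviation before round $j$. So for each $v\sim u$, the message $y_j(v)$ depends only on labels in the branch at $v$ that points away from $u$.

Condition on the classes of the neighbors of the root. For a neighbor $u$ of class $j\ge1$, the sum of $y_j(v)$ over $v\sim u$, $v\ne o$, has the law of a variable $Z_j$ that is a sum of $d-1$ i.i.d. terms. Each term has the law of $y_j(o)$ conditioned on one specified neighbor having class $j$. These sums are independent for different $u$.

Put $G_j(y)=\mathbb E\,\chi(y+Z_j-z_j)$. By continuity we can choose $z_j$ so that $G_j(0)=0$. Let $n_j$ be the number of neighbors of the root in class $j$. At the root,

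$$W_0=\xi_0,\qquad W_j=W_{j-1}+n_jp\,G_j(y_j)+\xi_j.\tag{8}$$

Given the classes of the neighbors and their earlier states, $\xi_j$ is a centered binomial variable. Its variance is at most $2n_jp$ for $j\ge1$, and at most $\lambda$ for $j=0$. All estimates below hold both unconditionally and conditionally on the class of one specified neighbor.

**The noise.** Let $\mathcal E$ be the event that $n_jp\in[\lambda_j/2,3\lambda_j/2]$ for $1\le j\le T$, and that $|\xi_j|\le\sigma_j\ln^2d$ for $0\le j\le T$. When the class sizes are in this range and $d$ is large, Bernstein's inequality gives

$$\mathbb P(|\xi_j|>x)\le2e^{-x^2/(2(1+\alpha)\sigma_j^2)}\qquad(0\le x\le\sigma_j\ln^2d).$$

Together with Chernoff's bound for the $n_j$, this yields $\mathbb P(\mathcal E^c)\le e^{-c\ln^4d}$. Put $\zeta_j=(|\xi_j|-r_j)_+$. Integrating the tail bound gives

$$\mathbb E[\zeta_j^2;\mathcal E]\le5\sigma_j^2\,e^{-r_j^2/(2(1+\alpha)\sigma_j^2)}\le10^{-8}\lambda_{j+1}^2/d.\tag{9}$$

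**The contraction.** We show by induction that $\operatorname{Var}Z_j\le10^{-3}$ for $1\le j\le T$.

First note what this bound implies. By Chebyshev's inequality, $|Z_j-\mathbb EZ_j|\le0.1$ with probability at least $0.9$. The condition $G_j(0)=0$ then forces $|\mathbb EZ_j-z_j|\le1/4$. Consequently

$$\tfrac12\le G_j(y)/y\le1\qquad(0<|y|\le\tfrac14).\tag{10}$$

Assume the variance bound for all indices up to $j$; for $j=0$ there is nothing to assume. We have $X_0=\zeta_0$, and we claim that on $\mathcal E$,

$$X_i\le\tfrac78X_{i-1}+\zeta_i\qquad(1\le i\le j).\tag{11}$$

Suppose (11) holds at the indices below $i$. Since $7/8<\sqrt{0.9}$, we get

$$X_{i-1}=O_\alpha(\sqrt{\lambda_i}\,\ln^2d)\le\lambda_i/2,$$

so $|y_i|=X_{i-1}/(2\lambda_i)$. By (10), the drift in (8) points toward zero and has size between $X_{i-1}/8$ and $3X_{i-1}/4$. This proves (11) at index $i$.

Minkowski's inequality, (9) and (11) now give

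$$\|X_j\mathbf 1_{\mathcal E}\|_2\le10^{-4}\,\frac{\lambda_{j+1}}{\sqrt d}\sum_{n\ge0}\Big(\frac{7/8}{0.9}\Big)^n=36\cdot10^{-4}\,\frac{\lambda_{j+1}}{\sqrt d}.$$

For $j<T$, apply this with one neighbor conditioned to have class $j+1$. We obtain

$$\operatorname{Var}Z_{j+1}\le(18\cdot10^{-4})^2+d\,e^{-c\ln^4d}\le10^{-3},$$

which closes the induction.

**End of the proof.** On $\mathcal E$, (11) gives $X_T=O_\alpha(\ln^{9/2}d)=o(\sqrt\lambda)$. Hence $|K-dp|\le R_T+o(\sqrt\lambda)$. Choose $\alpha$ small in terms of $\varepsilon$, and take $C_\varepsilon=\ln(10^{10}/\alpha^2)$. By (7), the count lies in the required window on $\mathcal E$.

The error probability is at most $e^{-c\ln^4d}$ and the radius is $O(\ln d)$, so Lemma 3 applies. ∎

## D Proof of Proposition 3

**Parameters.** Fix a large integer $T$, and put

$$\eta=\frac1{2T-1},\qquad\theta=2\eta\ln d,\qquad q=\frac\theta d.$$

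Then $T\theta=(1+\eta)\ln d$ and $(T-1)\theta=(1-\eta)\ln d$. Let

$$k_0=\lceil eT\theta\rceil,\qquad k_1=\lceil2\theta\rceil+1,\qquad Q=(4T+16)/\eta.$$

We show that the rule $A_0=\{1,\dots,k_0+Q\}$, $A_1=\{0,\dots,k_1\}$ is easy for large $d$. Taking $T$ large in terms of $\varepsilon$ then proves the proposition.

**The algorithm.**

1. Each node independently becomes a candidate for at most one round $t\in\{1,\dots,T\}$, choosing round $t$ with probability $\pi_t=q\,(1-(t-1)q)^{-(d-1)}$. This is possible because $\sum_t\pi_t=O_T(d^{-\eta}\ln d)$. A candidate joins a set $S$ in its round if none of its neighbors joined in an earlier round.
2. Simultaneously delete from $S$ each node that has more than $k_1$ neighbors in $S$, or that has a neighbor with more than $k_0$ neighbors in $S$. Call the remaining set $S'$.
3. Let $U$ be the set of nodes outside $S'$ with no neighbor in $S'$. Occupy $S'\cup U$.

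The radius is at most $T+2$. The root is satisfied whenever it has at most $Q$ neighbors in $U$, as the three cases show:

- An empty root has between $1$ and $k_0$ neighbors in $S'$.
- A root in $S'$ has at most $k_1$ neighbors in $S'$ and none in $U$.
- A root in $U$ has no neighbor in $S'$, and $Q\le k_1$ for large $d$.

**The process on subtrees.** For $x\ne o$, let $\tau(x)$ be the round in which $x$ joins when step 1 is run only on the subtree rooted at $x$. Put $\tau(x)=\infty$ if it never joins. By induction on $t$,

$$\mathbb P(\tau(x)=t)=\pi_t\,(1-(t-1)q)^{d-1}=q.$$

In the full tree, $x$ joins $S$ exactly when $\tau(x)<\infty$ and its parent has not joined before round $\tau(x)$. It then joins in round $\tau(x)$.

Call $x$ *crowded* if at least $k_0$ of its children have finite $\tau$. A node that is not crowded has at most $k_0$ neighbors in $S$. By Chernoff's bound, $x$ is crowded with probability at most

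$$e^{(e-1)T\theta-k_0}\le d^{-1-\eta}.$$

Call $x$ *$t$-safe* if $\tau(x)=t$, at most $k_1-1$ of its children have $\tau=t$, and none of its children is crowded. Given $\tau(x)=t$, the subtrees of the children are independent, each conditioned on the event $\tau\ge t$, which has probability $1-o(1)$. The number of children with $\tau=t$ is then binomial with mean $(1+o(1))\theta$, and a crowded child exists with probability $O(d^{-\eta})$. So $x$ is $t$-safe with probability $(1-o(1))q$.

If a $t$-safe node joins $S$, it has at most $k_1$ neighbors in $S$. It can then be deleted only if its parent has more than $k_0$ neighbors in $S$.

**The error probability.** A child $u$ of the root can belong to $U$ only if one of the following events occurs.

- The node $u$ is crowded. This has probability at most $d^{-1-\eta}$.
- No child of $u$ is $t$-safe for any $t$. This has probability $(1-(1-o(1))Tq)^{d-1}=d^{-1-\eta+o(1)}$.
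- For some $t$, we have $\tau(u)=t$ and no child of $u$ is $t$-safe. This has probability at most $Tq\,(1-(1-o(1))q)^{d-1}=d^{-1-2\eta+o(1)}$.

Indeed, suppose none of them occurs. If $u\notin S$, a safe child of $u$ joins $S$. If $u$ joins in round $t$, a $t$-safe child joins in the same round. In both cases that child survives step 2, so $u\notin U$.

The three events depend only on the subtree rooted at $u$, so they are independent for different children of the root. For large $d$, their union has probability at most $d^{-1-\eta/2}$. The root therefore has more than $Q$ neighbors in $U$ with probability at most

$$\big(d\cdot d^{-1-\eta/2}\big)^Q=d^{-2T-8}.$$

Lemma 3 with $r=T+2$ completes the proof. ∎
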